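# Iterating the EM-test in a heteroscedastic contaminated normal mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contaminated normal mixtures are used to model $z$-scores in large-scale testing, and the EM-test of Niu, Li and Fu checks whether the second component is present. Its limiting null distribution, a mixture of chi-squared distributions with a negative shift, is known when the number $K$ of EM iterations is fixed. We ask how long the iteration can be run, and find every limiting null distribution when $K$ depends arbitrarily on the sample size $n$, including $K=\infty$. The known limit holds if and only if $K=o(n)$. For $K$ of order $n$, the shift decays along an explicit curve. After recentring, the chi-squared mixture survives until $K=\frac16 n\log n+O(n)$. There the statistic jumps, on an explicit event whose probability is about 0.16 for the recommended initial values. The fully iterated statistic is bounded in probability, although the corresponding modified likelihood ratio statistic diverges.

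**Keywords:** Contaminated normal model; cutoff; EM algorithm; EM-test; homogeneity test; modified likelihood.

## 1. Introduction

When thousands of hypotheses are tested at once, as in gene expression studies, the test statistics are often converted to $z$-scores and modelled by a two-component mixture. The null component may be wider or narrower than $N(0,1)$ [7]. Niu, Li and Fu [14] therefore proposed the model

$$(1-\alpha)f(y;0,\sigma_1)+\alpha f(y;\mu,\sigma_2),\tag{1}$$

where $f(y;\mu,\sigma)$ is the $N(\mu,\sigma^2)$ density. Their EM-test of homogeneity adds the penalty $\log\alpha$ to the log-likelihood and runs $K$ iterations from each of the initial proportions $\alpha_1,\dots,\alpha_J$. They showed that, under the null hypothesis and for fixed $K$,

$$EM_n^{(K)}\to \tfrac12\chi_1^2+\tfrac12\chi_2^2+2\log\alpha_*,\qquad \alpha_*=\max_j\alpha_j,\tag{2}$$

in distribution.

Two features set this test apart from the usual EM-test. The penalty guards only one end of $(0,1)$, and the recommended initial values $0.05$, $0.15$ and $0.25$ lie far from its maximizer $\alpha=1$. The shift in (2) records this gap. Every EM step increases the penalized likelihood, so one expects the iteration to close the gap eventually. To do so it must approach $\alpha=1$, where $\sigma_1$ is not identifiable. This raises the question of the present paper: *for how many iterations does (2) survive, and what replaces it?*

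To our knowledge, the existing limit theory of EM-tests keeps $K$ fixed. This is so in the original work of Li, Chen and Marriott [13] and Chen and Li [2], in the tail bounds of Wang, Chen and Xi [19], who use $K=100$ in practice, and in the recent test of Kasahara et al. [11]. At the other extreme, the modified likelihood ratio test of Chen, Chen and Kalbfleisch [1] uses the global maximum and penalizes both ends. Without such a penalty, the global maximum leads to suprema of Gaussian processes [3] and can diverge [10]. Results on the global maximum do not say where a long EM run ends.

A second line of work studies the algorithm itself in over-specified mixtures. Park and Ozeki [15] identified a slow manifold in its dynamics. Dwivedi et al. [5,6] and Wu and Zhou [20] obtained orders of estimation errors and iteration counts, and Zhou et al. [21] proved global convergence of gradient EM. These results do not give the distribution of the likelihood along the path, which is what a test requires.

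We obtain that distribution for every sequence $K=K_n$. The fitted proportion drifts to one over order $n$ iterations, and this erases the shift. A second transition occurs at $\frac16n\log n$ iterations, in a window of width $n$. Whether it occurs, and when, is determined by the sample Hermite moments of orders 1, 3, 4 and 6.

Section 2 recalls the procedure and states the results. Section 3 evaluates them for the recommended initial values. The Appendix contains the proofs.

## 2. Main Results

### 2.1. EM-test

Let $X_1,\dots,X_n$ be a random sample, let $\hat\sigma_0^2=n^{-1}\sum X_i^2$, and let $l_n(\theta)$ be the log-likelihood of $\theta=(\alpha,\mu,\sigma_1,\sigma_2)$ in (1). With the penalties recommended in [14], the modified log-likelihood is

$$pl_n(\theta)=l_n(\theta)+\log\alpha-a_n\sum_{l=1}^2\Big(\frac{\hat\sigma_0^2}{\sigma_l^2}+\log\frac{\sigma_l^2}{\hat\sigma_0^2}\Big).$$

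We assume that $a_n\to a\in(0,\infty)$. The tuning formula of [14] has this property, with $a\approx7.14$. Fix $\alpha_1,\dots,\alpha_J\in(0,1)$.

*Step 1.* Let $\theta_j^{(1)}$ be any maximizer of $pl_n$ subject to $\alpha=\alpha_j$.

*Step 2.* Given $\theta=\theta_j^{(k)}$, let $w_i$ be the posterior probability that $X_i$ comes from the second component. Then $\theta'=\theta_j^{(k+1)}$ is given by

$$\begin{aligned}
\alpha'&=\frac{\sum w_i+1}{n+1},& \sigma_1'^2&=\frac{\sum(1-w_i)X_i^2+2a_n\hat\sigma_0^2}{\sum(1-w_i)+2a_n},\\
\mu'&=\frac{\sum w_iX_i}{\sum w_i},& \sigma_2'^2&=\frac{\sum w_i(X_i-\mu)^2+2a_n\hat\sigma_0^2}{\sum w_i+2a_n}.
\end{aligned}\tag{3}$$

*Step 3.* Put $M(\theta)=2\{pl_n(\theta)-pl_n(1,0,\hat\sigma_0,\hat\sigma_0)\}$ and $EM_n^{(K)}=\max_jM(\theta_j^{(K)})$.

The statistic is nondecreasing in $K$. We write $EM_n^{(\infty)}$ for its limit as $K\to\infty$.

### 2.2. Asymptotic properties

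Throughout, the null hypothesis holds: the $X_i$ are $N(0,\sigma^2)$. Let $H_r$ be the monic Hermite polynomial of degree $r$ for the standard normal weight. The statistics

$$G_{n,r}=(n\,r!)^{-1/2}\sum_{i=1}^nH_r(X_i/\hat\sigma_0),\qquad r=1,3,4,5,\dots,$$

converge jointly to independent standard normal variables $G_r$.

We first define the time of the jump. Put

$$B=6^{-1/2}G_4^+(5G_6^2)^{1/3},\qquad \omega_j=\operatorname{sign}\big\{\sqrt5(2\alpha_j-1)G_4G_6^2-3(1-\alpha_j)G_1G_3G_6\big\},$$

$$T_j=\begin{cases}\log\{(1-\alpha_j)/B\},& G_4>0\text{ and }\omega_j=1,\\ +\infty,&\text{otherwise.}\end{cases}$$

Let $T=\min_jT_j$. Since $(2\alpha-1)/(1-\alpha)$ is increasing, the minimum is attained at $\alpha_j=\alpha_*$.

We next define the size of the jump. For $|x|<1$ and $c_r=\sqrt{(2r)!}/(2^rr!)$, let

$$W(x)=\sum_{r\ge2}c_rG_{2r}x^{r-2},\qquad I(x)=\sum_{r\ge2}c_r^2x^{2r-4}=\frac{(1-x^2)^{-1/2}-1-x^2/2}{x^4},$$

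$$F(\kappa,x)=\kappa W(x)-\tfrac12\kappa^2I(x)-a\Big\{\log(1+x)-\frac{x}{1+x}\Big\}.\tag{4}$$

With subscripts denoting partial derivatives, consider on $\kappa>0$, $|x|<1$ the planar system

$$\dot\kappa=\kappa(x^2F_\kappa+2R),\qquad \dot x=xR,\qquad R=2(1+x)^2(2F_\kappa+xF_x/\kappa).\tag{5}$$

Put $\kappa_0=\sqrt{8/3}\,G_4^+$. Lemma A.1 shows that, almost surely on $\{G_4>0\}$, exactly one orbit of (5) leaves the equilibrium $(\kappa_0,0)$. It ends at a strict local maximum $(\kappa^*,x^*)$ of $F$, with $x^*\ne0$ and

$$\Lambda=2F(\kappa^*,x^*)-G_4^2>0.$$

On $\{G_4\le0\}$ set $\Lambda=x^*=0$.

We consider sequences $K_n\in\{1,2,\dots,\infty\}$ such that

$$K_n/n\to t\in[0,\infty],\qquad K_n/n-\tfrac16\log n\to\tau\in[-\infty,\infty].\tag{6}$$

Every sequence has a subsequence of this kind, so the next theorem lists all possible limits.

**Theorem 2.1.** *Under the null hypothesis and (6),*

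$$EM_n^{(K_n)}\to G_1^2+(G_4^+)^2+2\log\{1-(1-\alpha_*)e^{-t}\}+\Lambda\,\mathbf 1(T<\tau)\tag{7}$$

*in distribution.*

The variable $G_1^2+(G_4^+)^2$ has the distribution $\frac12\chi_1^2+\frac12\chi_2^2$, so the case $t=0$ gives (2). The next theorem describes the fitted parameters.

**Theorem 2.2.** *Under the null hypothesis, for each $j$,*

$$\sup_{k\ge1}\big|\alpha_j^{(k)}-\{1-(1-\alpha_j)e^{-k/n}\}\big|\to0$$

*in probability. If $K_n$ is finite and (6) holds with $\tau>-\infty$, then jointly with (7),*

$$n^{1/4}(1-\alpha_j^{(K_n)})^{3/2}\,\mathbf 1(G_{n,4}>0)\to\big[\{(1-\alpha_j)e^{-\tau}\}^{3/2}-\omega_jB^{3/2}\big]^+\mathbf 1(G_4>0),$$

$$\big(\sigma_{j,1}^{(K_n)}/\hat\sigma_0\big)^2\to1+x^*\mathbf 1(T_j<\tau).$$

Here is an informal explanation of the constant $1/6$. Write

$$\varepsilon=1-\alpha,\qquad x=\sigma_1^2/\hat\sigma_0^2-1,\qquad \kappa=\sqrt n\,\varepsilon x^2/\alpha.$$

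When $G_4>0$, the likelihood has a nearly flat ridge $\kappa\approx\kappa_0$ with two branches, $x>0$ and $x<0$. For small $\varepsilon$ and $x$, the modified log-likelihood on the ridge is roughly

$$\text{constant}-\varepsilon+\tfrac{\sqrt5}{4}\kappa_0G_6x,\qquad |x|\asymp n^{-1/4}\varepsilon^{-1/2}.$$

The term $-\varepsilon$ shrinks $\varepsilon$ by the factor $n/(n+1)$ at each step. The last term becomes comparable with it when $\varepsilon\asymp n^{-1/6}$, that is, after $\frac16n\log n$ steps.

Step 1 selects the branch, and the iteration cannot change it. If $xG_6<0$, the last term stops the drift at $\varepsilon\approx Bn^{-1/6}$. If $xG_6>0$, it pulls $\varepsilon$ down to order $n^{-1/2}$. The variance of the first component then separates from the true variance, and the statistic jumps.

### 2.3. Choice of the number of iterations

**Corollary 2.3.** *Under the null hypothesis, the following hold.*

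*(a) $EM_n^{(K_n)}$ has the limit (2) if and only if $K_n=o(n)$.*

*(b) The recentred statistic $EM_n^{(K_n)}-2\log\{1-(1-\alpha_*)e^{-K_n/n}\}$ converges to $\frac12\chi_1^2+\frac12\chi_2^2$ if and only if $K_n/n-\frac16\log n\to-\infty$.*

*(c) $EM_n^{(\infty)}=O_p(1)$, whereas $\sup_\theta M(\theta)\to\infty$ in probability.*

By (c), with probability tending to one none of the $J$ runs reaches the global maximum of $pl_n$. The divergence of that maximum is an instance of Hartigan's phenomenon [10].

Under the condition in (b), the proof shows that the recentred statistic equals $G_{n,1}^2+(G_{n,4}^+)^2+o_p(1)$. This identity persists under contiguous alternatives. Extra iterations before the cutoff therefore bring no asymptotic local power, which supports the choice $K=3$ made in [14].

## 3. Numerical Illustration

The numbers in this section are evaluated from the limiting formulas and are not simulation results. We make no claim about the speed of convergence, which is likely to be slow near the cutoff.

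Take $\alpha_*=0.25$ and the 5% critical value from (2). When $\tau=-\infty$, the limiting type-I error is

$$\Pr\{G_1^2+(G_4^+)^2>5.138-2\log(4-3e^{-t})\}.$$

**Table 1.** Limiting type-I error (%) at the nominal level 5%, before the cutoff.

| $t=\lim K_n/n$ | 0 | 0.01 | 0.1 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Type-I error | 5.0 | 5.2 | 6.5 | 11.3 | 15.2 | 19.2 | 21.5 |

For the fully iterated statistic the limiting error is at least the last entry, because $\Lambda\ge0$.

The ratio $G_1G_3/(G_4G_6)$ is a product of two independent Cauchy variables. For $\alpha_*\le1/2$ this gives the probability of a jump as

$$\Pr(T<\infty)=\frac1{\pi^2}\int_c^\infty\frac{\log u}{u^2-1}\,du,\qquad c=\frac{\sqrt5(1-2\alpha_*)}{3(1-\alpha_*)}.$$

It is about $0.16$ for $\alpha_*=0.25$ and exactly $1/4$ for $\alpha_*=0.5$.

## Appendix A. Proofs

We need six lemmas. Lemma A.1 concerns the system (5). Lemmas A.2 and A.3 expand the likelihood and a single EM step. Lemma A.4 locates the starting point, and Lemmas A.5 and A.6 control the whole path. The theorems are proved afterwards.

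Write $V$ for the vector field in (5), $e_0=(\kappa_0,0)$ and $v=1+x$. We have $W(0)=\sqrt{3/8}\,G_4$, $W'(0)=\sqrt5G_6/4$, $I(0)=3/8$ and $I'(0)=0$. Direct calculation gives

$$V=Q\nabla F,\qquad Q=\begin{pmatrix}\kappa(x^2+8v^2)&4v^2x\\4v^2x&2v^2x^2/\kappa\end{pmatrix},\qquad \det Q=2v^2x^4.\tag{A1}$$

The matrix $Q$ is positive semidefinite, so $\dot F=\nabla F\cdot V>0$ except at equilibria.

**Lemma A.1.** *Almost surely, $W/\sqrt I$ is unbounded above and below both as $x\to1$ and as $x\to-1$. In particular, $W$ has zeros $x_-<0<x_+$. Almost surely on $\{G_4>0\}$, the following hold.*

*(a) The set $\mathcal C=\{(\kappa,x):\kappa>0,\ x_-\le x\le x_+,\ F\ge G_4^2/4\}$ is compact, avoids the lines $x=x_\pm$, and contains finitely many equilibria. Every forward or backward half-orbit in $\mathcal C$ converges to one of them.*

*(b) Up to time translation, exactly one nonconstant solution $\Gamma(s)$ tends to $e_0$ as $s\to-\infty$.*

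*(c) As $s\to\infty$, $\Gamma(s)$ tends to a nondegenerate local maximum $(\kappa^*,x^*)$ of $F$, with $x^*\neq0$ and $2F(\kappa^*,x^*)>G_4^2$.*

*Proof.* Since $I(x)\to\infty$ as $x\to\pm1$, the upper and lower limits of $W/\sqrt I$ there are tail variables of $(G_r)$. Each $W(x)/\sqrt{I(x)}$ is standard normal, so the upper limit exceeds any given level with positive probability. The zero-one law and symmetry give the first assertion.

(a) We have $F\le0$ when $\kappa=0$ or $x=x_\pm$, and $F\to-\infty$ as $\kappa\to\infty$. This gives the first two claims.

On $x=0$ we have $V=(3\kappa(\kappa_0-\kappa),0)$, so $e_0$ is the only equilibrium on that line. Off the line, the equilibria are the critical points of $F$. They do not accumulate at $e_0$, because $F_x(e_0)=\kappa_0W'(0)\ne0$.

The Jacobian of $\nabla F$ with respect to $(G_4,G_6)$ has determinant $c_2c_3\kappa\ne0$. By the parametric form of Sard's theorem, all critical points with $\kappa>0$ are almost surely nondegenerate, hence isolated. So $\mathcal C$ contains finitely many equilibria. Convergence of half-orbits follows because $F$ is a strict Lyapunov function.

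(b) The linearization at $e_0$ has eigenvalues $-3\kappa_0$ and $0$, the first with eigenvector $(1,0)$. By the centre-unstable manifold theorem [12,17], there is a locally invariant curve $\kappa=\varphi(x)$ through $e_0$ that contains every backward half-orbit staying near $e_0$. The function $\varphi$ can be taken $C^2$ jointly in $x$ and in any parameter on which $V$ depends smoothly.

Invariance means that $\varphi'xR=\kappa(x^2F_\kappa+2R)$, so $R=-\frac12x^2F_\kappa\{1+O(x)\}$ on the curve. Comparing this with the definition of $R$ gives

$$F_\kappa=-\tfrac12W'(0)x+O(x^2),\qquad \dot x=\tfrac14W'(0)x^4+O(x^5).\tag{A2}$$

Exactly one half of the curve, the half with $xG_6>0$, therefore leaves $e_0$.

(c) The orbit $\Gamma$ stays in $\mathcal C$ and converges to an equilibrium $e_1$ with $F(e_1)>F(e_0)=G_4^2/2$. Thus $e_1$ lies off the line $x=0$ and is a nondegenerate critical point of $F$. There $F_{\kappa\kappa}<0$ and $Q$ is positive definite, so $e_1$ is either a local maximum of $F$ or a hyperbolic saddle of $V$. We exclude the saddle by Melnikov's method [9].

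Suppose that $e_1$ is a saddle. Replace $W$ by $W+\lambda h$, where $h(x)=x^r$ and $r\ge2$. This shifts the single coordinate $G_{2r+4}$. Let $\Gamma^-_\lambda$ be the solution leaving $e_0$, and let $\Gamma^+_\lambda$ be the continuation of the stable branch of the saddle. Time both so that they cross a fixed transversal through $\Gamma(0)$ at $s=0$. Both are $C^1$ in $\lambda$. Put

$$\rho(s)=\exp\Big\{-\int_0^s\operatorname{div}V(\Gamma)\Big\},\qquad D^\pm(s)=V(\Gamma(s))\wedge\partial_\lambda\Gamma_\lambda^\pm(s)\big|_{\lambda=0}.$$

The variational equation gives $\frac d{ds}(\rho D^\pm)=\rho\,V\wedge\partial_\lambda V$.

As $s\to-\infty$, we have $\dot\rho/\rho\to3\kappa_0$, and $|D^-|=|\dot x\,\partial_\lambda\varphi|$ is bounded. As $s\to\infty$, the derivative $\partial_\lambda\Gamma^+_\lambda$ is bounded, and $\rho|V|$ decays exponentially at the rate of the unstable eigenvalue of $e_1$. Both boundary terms vanish, and (A1) gives

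$$D^-(0)-D^+(0)=\mathcal M(h):=\int_{-\infty}^\infty\tilde\rho\,(\kappa F_\kappa h'-F_xh)\,ds,\qquad\tilde\rho=2v^2x^4\rho.$$

The same decay estimates show that $\mathcal M$ is continuous on $C^1[x_-,x_+]$.

We claim that $\mathcal M(x^r)\ne0$ for some $r\ge2$. Otherwise, by polynomial approximation, $\mathcal M(h)=0$ for every $C^1$ function with $h(0)=h'(0)=0$. The orbit takes each sufficiently small value of $|x|$ exactly once, on its initial monotone stretch. Taking $h$ supported on those values and integrating by parts gives, for all sufficiently negative $s$,

$$\frac{\tilde\rho\,\kappa F_\kappa}{\dot x}(s)=-\int_{-\infty}^s\tilde\rho F_x.$$

There is no constant of integration, because both sides vanish at $-\infty$. By (A2) the left side has exact order $\rho|x|$, while the right side is $O(\rho x^4)$. This contradiction proves the claim.

For a rational open disc $U$ and $r\ge2$, let $\mathcal B_{U,r}$ be the set of outcomes for which $\Gamma$ ends at a saddle in $U$, that saddle is the only equilibrium in $\bar U$, and $\mathcal M(x^r)\ne0$. At such an outcome, every sufficiently small $\lambda\ne0$ separates $\Gamma^-_\lambda$ from $\Gamma^+_\lambda$. The orbit cannot return to the saddle later, because $F$ increases along it. Hence $\mathcal B_{U,r}$ meets each line in the direction of $G_{2r+4}$ in a countable set, and it is null by Fubini's theorem. These countably many sets cover the saddle case. ∎

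We now set up the sample calculations. By scale invariance, we may replace the data by $Y_i=X_i/\hat\sigma_0$. Let $P_n$ be their empirical measure, and let $P$ be the $N(0,1)$ law, with density $\phi$ and distribution function $\Phi$. Note that $P_nH_2=0$.

Call a smooth family $h(y;\vartheta)$, with $\vartheta$ in a compact box, *regular* if it and each of its partial derivatives are bounded by $Ce^{cy^2}$ for some $c<1/4$. Call it *centred* if $Ph=0$.

For $\sigma$ near one, the functions $h(\cdot/\sigma;\vartheta)$ are Lipschitz in $(\sigma,\vartheta)$ with a square-integrable Lipschitz factor. They therefore form a Donsker class, and their products form a Glivenko–Cantelli class [18]. The derivative of $Ph(\cdot/\sigma)$ in $\sigma^2$ at one is $-P(hH_2)/2$. Consequently, for centred regular families,

$$\sqrt nP_nh\to\mathbb Gh:=\sum_{r\ne0,2}G_r\,P(hH_r)/\sqrt{r!}$$

weakly in the uniform norm. For regular families, $P_n(h_1h_2)\to P(h_1h_2)$ uniformly in probability. Also, in probability,

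$$n^{-1/2}\max_ie^{cY_i^2}\to0\quad(c<1/4),\qquad \log n\,\sup_y|P_n(-\infty,y]-\Phi(y)|\to0.$$

We use only countably many such statements. By the almost sure representation theorem [18, Theorem 1.10.4], we may assume that they all hold almost surely. **We fix such an outcome**, at which Lemma A.1 holds and $G_4$, $G_6$ and the $\omega_j$ are nonzero. The rest of the argument is deterministic. Constants may depend on the outcome, but not on $n$ or on the iteration number.

Let $L(\mu,x)=f(\cdot;\mu,\sqrt{1+x})/\phi$. For $|\mu|\le1$ and $|x|\le\bar x<1$, this family, its derivatives and its Taylor remainders are regular. Its derivatives at the origin are $\partial_\mu^p\partial_x^rL(0,0)=2^{-r}H_{p+2r}$. Define the centred regular families

$$q(x)=\frac{L(0,x)-1-xH_2/2}{x^2}=\sum_{r\ge2}\frac{x^{r-2}H_{2r}}{2^rr!},\qquad u(\mu,x)=\frac{L(\mu,x)-L(0,x)}{\mu}.$$

Then $\mathbb Gq(x)=W(x)$, $Pq(x)^2=I(x)$ and $u(0,0)=H_1$. We write $O^*(\eta)$ for a linear combination of boundedly many members of centred regular families, with coefficients $O(\eta)$.

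For a parameter $\theta$, put

$$\varepsilon=1-\alpha,\quad x=\sigma_1^2-1,\quad\xi=\sigma_2^2-1,\quad m=\varepsilon x+\alpha\xi,\quad d=x-\xi=(x-m)/\alpha,$$

$$\nu=\sqrt n\,\alpha\mu,\quad\kappa=\sqrt n\,\varepsilon x^2/\alpha,\quad z=n^{1/4}\varepsilon^{3/2},\quad N=|m|+|\mu|+\varepsilon x^2+\alpha\xi^2.$$

Let $L_1=L(0,x)$ and $L_2=L(\mu,\xi)$. The mixture density divided by $\phi$ is $\varepsilon L_1+\alpha L_2=1+\delta$, where

$$\delta=mH_2/2+\varepsilon x^2q(x)+\alpha\xi^2q(\xi)+\alpha\mu\,u(\mu,\xi).\tag{A3}$$

Put $Sh=P_n\{h/(1+\delta)\}$. Finally, for arbitrary fixed $C_0$ and $\bar x<1$, let

$$\mathcal D=\{\theta:\ \alpha\ge1/C_0,\ |x|\le\bar x,\ N\le C_0n^{-1/2}\}.$$

**Lemma A.2.** *Uniformly over $\theta\in\mathcal D$ and over $h$ in a centred regular family,*

$$\sqrt n\,Sh=\mathbb Gh-P\big[h\{\nu H_1+\sqrt n\,mH_2/2+\kappa q(x)\}\big]+o(1),\tag{A4}$$

$$SH_2=O(|m|+n^{-1}),\tag{A5}$$

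$$M(\theta)=G_1^2-(\nu-G_1)^2-nm^2/2+2F(\kappa,x)+2\log\alpha+o(1).\tag{A6}$$

*In particular, $S\{O^*(\eta)\}=O(\eta n^{-1/2})$.*

*Proof.* On $\mathcal D$, both $\xi$ and $\varepsilon x$ are $O(n^{-1/4})$. Hence

$$\sqrt n\,\alpha\xi^2=\varepsilon\kappa+O(n^{-1/4}),\qquad \varepsilon\{q(\xi)-q(x)\}=O^*(n^{-1/4}).$$

Since $\sqrt n\,\varepsilon x^2=\alpha\kappa$, equation (A3) gives

$$\sqrt n\,\delta=\nu H_1+\sqrt n\,mH_2/2+\kappa q(x)+O^*(n^{-1/4}).$$

In particular, $\max_i|\delta(Y_i)|=o(1)$. Expanding $1/(1+\delta)$ to first order gives (A4). Expanding $\log(1+\delta)$ to second order, and using the orthogonality of $H_1$, $H_2$ and $q(x)$, gives (A6).

Finally, $P_nH_2=0$, and multiplication by $H_2$ preserves regularity. Therefore

$$SH_2=-P_n(H_2\delta)+O(n^{-1})=-P(H_2\delta)+O(n^{-1}).$$

Since $P(H_2\delta)=m+\alpha\mu^2$, this proves (A5). ∎

We next rewrite the update. A prime on a parameter marks its value after one step, and $\Delta$ marks its increment. The symbol $\partial_xL$ always means the derivative of $L$ in its second argument. Put $b=2a_n/n$ and

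$$A=S(L_1-L_2)=d\,SH_2/2+x^2Sq(x)-\xi^2Sq(\xi)-\mu\,Su(\mu,\xi).\tag{A7}$$

Then $SL_1=1+\alpha A$ and $SL_2=1-\varepsilon A$, and (3) is equivalent to

$$\begin{aligned}
\varepsilon'&=\tfrac n{n+1}\,\varepsilon\,SL_1,&(SL_1+b/\varepsilon)\Delta x&=2\sigma_1^4\,S\partial_xL_1-bx/\varepsilon,\\
SL_2\,\Delta\mu&=\sigma_2^2\,S\partial_\mu L_2,&(SL_2+b/\alpha)\Delta\xi&=2\sigma_2^4\,S\partial_xL_2-b\xi/\alpha.
\end{aligned}\tag{A8}$$

Adding the two variance updates in (3), after clearing denominators, gives

$$(\varepsilon SL_1+b)x'+(\alpha SL_2+b)\xi'=\alpha SL_2\,(\mu^2-2\mu\mu').\tag{A9}$$

Let $g=pl_n(\theta')-pl_n(\theta)\ge0$ be the gain of the step, and put $\gamma=\sqrt5G_6/8$.

**Lemma A.3.** *Uniformly over $\theta\in\mathcal D$ with $|m|\le n^{-1}\log n$,*

$$m'=O(n^{-1}),\qquad\nu'-G_1=\varepsilon(\nu-G_1)+o(1).\tag{A10}$$

*If in addition $\kappa$ is bounded away from zero, then*

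$$\Delta x/x=O(n^{-1/2}),\qquad\Delta(\kappa,x)=n^{-1/2}\{V(\kappa,x)+o(1)\},\tag{A11}$$

$$n\,\Delta\log\varepsilon=-1+O(|x|)-\frac{\operatorname{sign}(x)\,\kappa^{3/2}}{\alpha^{1/2}z}\{\gamma+O(|x|)+o(1)\}+O(n^{3/4}x^2\sqrt g).\tag{A12}$$

*Proof.* By (A7) and Lemma A.2,

$$A=n^{-1/2}x^2\{F_\kappa+o(1)\}+O(n^{-1}\log n).$$

So $SL_1$ and $SL_2$ are $1+O(n^{-1/2})$, and $\Delta\alpha=O(n^{-1/2})$. Also $\sqrt n\,S\partial_\mu L_2=G_1-\nu+o(1)$, which gives the formula for $\nu'$.

By (A8), $x'$ and $\xi'$ are bounded. Their coefficients in (A9) differ from $\varepsilon'$ and $\alpha'$ by $O(n^{-1})$, and the right side of (A9) is $O(n^{-1})$. This proves (A10).

Since $\partial_xL_1=H_2/2+x(2q+x\partial_xq)$, Lemma A.2 also gives

$$S\partial_xL_1=n^{-1/2}x\{2W+xW'-\kappa(2I+xI'/2)+o(1)\}+O(n^{-1}\log n).\tag{A13}$$

Now let $\kappa$ be bounded away from zero. Then

$$|x|\ge cn^{-1/4},\qquad \varepsilon\asymp n^{-1/2}x^{-2},\qquad \sqrt n\,b/\varepsilon=2ax^2/\kappa+o(1).$$

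Equations (A8) and (A13) give $\sqrt n\,\Delta x/x=R+o(1)$. The expansion of $A$ gives $\sqrt n\,\Delta\log(\varepsilon/\alpha)=x^2F_\kappa+o(1)$. Together these yield (A11).

For (A12) we need a finer estimate of $A$. The gain $g$ is at least the increase of the penalized expected complete-data log-likelihood [4]. Update $\alpha$, $\sigma_1$, $\sigma_2$ and $\mu$ in this order, and put $\psi(y)=y-1-\log y$. The last three updates give

$$g\ge\frac n2\Big\{(\varepsilon SL_1+b)\,\psi\Big(\frac{\sigma_1'^2}{\sigma_1^2}\Big)+(\alpha SL_2+b)\,\psi\Big(\frac{\sigma_2'^2}{\sigma_2^2}\Big)+\frac{\alpha SL_2(\Delta\mu)^2}{\sigma_2'^2}\Big\}.$$

Thus $g\ge cn\{\varepsilon(\Delta x)^2+(\Delta\xi)^2+(\Delta\mu)^2\}$. By (A8),

$$|S\partial_xL_1|+|S\partial_xL_2|+|S\partial_\mu L_2|=O\big(n^{-1/4}|x|\sqrt g+n^{-1/2}|x|^3\big).\tag{A14}$$

The trapezoidal rule with its exact remainder states that

$$L(0,x)-L(0,\xi)=\frac d2\{\partial_xL(0,x)+\partial_xL(0,\xi)\}-\frac{d^3}2\int_0^1s(1-s)\,\partial_x^3L(0,\xi+sd)\,ds.$$

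Expand in $\mu$, and use $\partial_x^3L(0,0)=H_6/8$, $\xi=O(|x|)$ and $\mu^2=O(x^4)$. We obtain

$$L_1-L_2=\frac d2(\partial_xL_1+\partial_xL_2)-\mu\,\partial_\mu L_2-\frac{d^3}{96}H_6+O^*(x^4+n^{-1/2}|x|).$$

By (A4), $\sqrt n\,SH_6/96=\gamma+O(|x|)+o(1)$. Applying $S$ and using (A14) therefore gives

$$A=-n^{-1/2}d^3\{\gamma+O(|x|)+o(1)\}+O(|x|/n)+O(n^{-1/4}x^2\sqrt g).$$

Finally,

$$\Delta\log\varepsilon=-\log(1+1/n)+\alpha A\{1+o(1)\},\qquad \sqrt n\,\alpha d^3=\frac{\operatorname{sign}(x)\kappa^{3/2}}{\alpha^{1/2}z}\{1+o(1)\}.$$

Substitution proves (A12). ∎

From now on we fix $j$ and mark quantities at $\theta_j^{(k)}$ by the subscript $k$.

**Lemma A.4.** *The starting point lies in $\mathcal D$ for some $C_0$, and*

$$m_1=O(n^{-1}),\qquad x_1=O(n^{-1/4}),\qquad\nu_1\to G_1,\qquad\kappa_1\to\kappa_0.$$

*If $G_4>0$, then $\operatorname{sign}(x_1G_6)=\omega_j$ for all large $n$.*

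*Proof.* We first prove consistency. Let $\hat f$ be the fitted density. Comparison with $(\alpha_j,0,1,1)$ gives

$$nP_n\log(\hat f/\phi)\ge a_n\sum_l(\sigma_l^{-2}+\log\sigma_l^2-1)\ge0.$$

The left side is at most $\frac n2(1-\log\min_l\sigma_l^2)$. Hence $\min_l\sigma_l\ge1/n$ and $\hat f\le n$ for large $n$.

A mixture of two univariate normal densities has at most two modes [16]. So $\ell=\log\max(\hat f,1/n)$ has total variation at most $8\log n$, and $P_n\ell-P\ell\to0$. Using $P_n\log\phi=P\log\phi$ and $\log y\le2(\sqrt y-1)$, we get

$$-o(1)\le P(\ell-\log\phi)\le2\int(\hat f\phi)^{1/2}-2+O(n^{-1/2}).$$

Thus $\hat f\to\phi$ in Hellinger distance. Both weights are fixed and positive, so tightness bounds the parameters. Comparing the moments of orders 1, 2 and 4 then gives $(\mu,x,\xi)\to0$.

For the rate we use an inequality of Gassiat [8]. If $N>0$, put $h=\delta/N$. By (A3) and consistency,

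$$P_nh=O(n^{-1/2}),\qquad P_nh^2\ge c,\qquad P_nh^4=O(1).$$

These imply $P_n(h^-)^2\ge c'$ for some $c'>0$. Since $\log(1+y)\le y-(y^-)^2/2$,

$$0\le P_n\log(1+\delta)\le NP_nh-c'N^2/2.$$

Hence $N=O(n^{-1/2})$. Maximizing (A6) now gives $\nu_1\to G_1$ and $\kappa_1\to\kappa_0$.

The starting point is stationary in $(\mu,\sigma_1,\sigma_2)$, so (A8) leaves these coordinates unchanged. Equation (A9) becomes $m=-\varepsilon\alpha Ad+O(n^{-1})$. Here $d=O(n^{-1/4})$, and $A=O(n^{-3/4})$ by (A7). Thus $m_1=O(n^{-1})$.

Let $G_4>0$, so that $|d|\asymp n^{-1/4}$. Let $\tilde\theta$ have the same $(\alpha,\mu,m)$ as $\theta=\theta_j^{(1)}$, with $d$ replaced by $-d$. Since $x=m+\alpha d$ and $\xi=m-\varepsilon d$, Taylor expansion gives

$$\delta-\tilde\delta=\varepsilon d\{\alpha(\alpha-\varepsilon)d^2H_6/24-\alpha\mu H_3\}+O^*(n^{-1}).$$

The penalties at the two points differ by $O(n^{-1/2})$. The proof of (A4) applies along the segment from $\tilde\delta$ to $\delta$, and $H_3,H_6$ are orthogonal to $H_1,H_2,H_4$. Integrating along that segment gives

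$$pl_n(\theta)-pl_n(\tilde\theta)=\sqrt{2/3}\;d\,\big\{\sqrt5(2\alpha_j-1)G_4G_6-3(1-\alpha_j)G_1G_3+o(1)\big\}.$$

The left side is nonnegative, and $x_1$ has the sign of $d$. The last claim follows. ∎

**Lemma A.5.** *If $G_4<0$, then all iterates lie in a fixed set $\mathcal D$, and uniformly in $k\ge1$,*

$$m_k=O(n^{-1}),\quad\nu_k\to G_1,\quad(\kappa_k,x_k)\to(0,0),\quad\varepsilon_k=(1-\alpha_j)e^{-k/n}+o(1).$$

*Proof.* Put $\eta_n=\max(n^{1/4}|x_1|,n^{-1/8})$, which tends to zero by Lemma A.4. We show by induction that every iterate satisfies

$$|x|\le\eta_nn^{-1/4},\qquad\alpha\ge\alpha_j,\qquad|m|\le n^{-1}\log n,\qquad|\nu-G_1|\le1.$$

These conditions place $\theta$ in a fixed $\mathcal D$, with $\kappa=o(1)$ and $\xi=o(n^{-1/4})$. Suppose that they hold up to step $k$.

The recursion for $\nu$ in (A10) contracts by a factor at most $1-\alpha_j$. So $\nu=G_1+o(1)$ and $m=O(n^{-1})$ up to step $k+1$, uniformly in $k$.

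By (A8) and (A13),

$$(SL_1+b/\varepsilon)x'=x\big[SL_1+n^{-1/2}\{4W(0)+o(1)\}\big]+O(n^{-1}\log n).$$

As $W(0)<0$, this gives

$$|x'|\le(1-cn^{-1/2})|x|+O(n^{-1}\log n)\le\eta_nn^{-1/4}.$$

Finally, $\sqrt n\,Su=G_1-\nu+o(1)=o(1)$, so every term of (A7) is $o(n^{-1})$. Hence $n\Delta\log\varepsilon=-1+o(1)$, and $\alpha$ increases. This closes the induction and gives the formula for $\varepsilon_k$. ∎

**Lemma A.6.** *If $G_4>0$, then for large $n$ all iterates lie in a fixed set $\mathcal D$ and satisfy $(\kappa_k,x_k)\in\mathcal C$ and $\operatorname{sign}(x_kG_6)=\omega_j$. Moreover $\sum_kg_k=O(1)$, and uniformly in $l\ge k\ge1$,*

$$m_k=O(n^{-1}),\qquad\nu_k\to G_1,\qquad F(\kappa_l,x_l)\ge F(\kappa_k,x_k)-o(1).\tag{A15}$$

*Proof.* Consider the conditions

$$(\kappa,x)\in\mathcal C,\qquad\alpha\ge\alpha_j/2,\qquad|m|\le n^{-1}\log n,\qquad|\nu-G_1|\le1.$$

They hold at $k=1$ and imply that $\theta$ lies in a fixed $\mathcal D$. We show that none of them can be the first to fail.

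The claims on $m$ and $\nu$ follow from (A10), as in Lemma A.5. The sign of $x$ is preserved by (A11).

By (A11), the steps have length $O(n^{-1/2})$, and $\Delta F=n^{-1/2}\{\dot F+o(1)\}$. Suppose that $c$ is not one of the finitely many values of $F$ at equilibria in $\mathcal C$. Then $\dot F$ is bounded away from zero on the part of $\mathcal C$ where $F$ is close to $c$. For large $n$, the iterates therefore cannot cross the level $c$ downwards.

Choosing such a level in $(G_4^2/4,G_4^2/2)$ shows that the iterates cannot leave $\mathcal C$. Choosing an arbitrarily fine finite grid of such levels gives the last claim in (A15). By (A6), the total gain up to and including a first failure is $O(1)$.

It remains to bound $\alpha$ from below. When $\varepsilon\ge(1-\alpha_j)/2$, we have $x=O(n^{-1/4})$ and $z\asymp n^{1/4}$. Then (A12) gives

$$n\Delta\log\varepsilon\le-\tfrac12+Cn^{1/4}\sqrt g\le C^2n^{1/2}g.$$

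So $\log\varepsilon$ can increase by only $O(n^{-1/2})$ in total over such steps. Hence $\alpha$ cannot fall from $\alpha_j$ to $\alpha_j/2$. ∎

*Proof of Theorems 2.1 and 2.2.* By Lemmas A.5 and A.6 and equation (A6), uniformly in $k$,

$$M(\theta_j^{(k)})=G_1^2+2F(\kappa_k,x_k)+2\log(1-\varepsilon_k)+o(1).\tag{A16}$$

If $G_4<0$, Lemma A.5 gives all the claims. Suppose that $G_4>0$. Put

$$\beta=\kappa_0^{3/2}|\gamma|=B^{3/2},\qquad \tau_k=k/n-\tfrac16\log n.$$

*The drift.* Fix $\eta>0$. Whenever $z_k\ge\eta$, we have $x_k=O(n^{-1/6})$. Since

$$F(\kappa,0)=G_4^2/2-\tfrac3{16}(\kappa-\kappa_0)^2,$$

Lemma A.4 and (A15) then force $\kappa_k=\kappa_0+o(1)$. Also $\alpha^{-1/2}z^{-1}=z^{-1}+O(n^{-1/6})$. So (A12) gives

$$z_{k+1}=e^{-3/(2n)+\zeta_k}\Big[z_k-\frac3{2n}\{\omega_j\beta+o(1)\}\Big],\qquad|\zeta_k|\le C\big(n^{-7/6}+n^{-7/12}\sqrt{g_k}\big).$$

By the Cauchy–Schwarz inequality and $\sum g_k=O(1)$, the sum of $|\zeta_k|$ over any $n\log n$ such steps is $O(n^{-1/12}\log n)$. We can therefore solve the recursion. If $l-k\le n\log n$ and $z_k,\dots,z_{l-1}\ge\eta$, then

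$$z_l=\{1+o(1)\}e^{-3(l-k)/(2n)}z_k-\omega_j\beta\{1-e^{-3(l-k)/(2n)}\}+o(1),\tag{A17}$$

uniformly in $k$ and $l$. For $k=1$ this reads

$$z_l=\{1+o(1)\}\{(1-\alpha_j)e^{-\tau_l}\}^{3/2}-\omega_j\beta\{1-e^{-3l/(2n)}\}+o(1).\tag{A18}$$

*The case $\omega_j=-1$.* Take $\eta=\beta/2$. By (A17), a block of $\lfloor n\log n\rfloor$ steps that starts with $z\ge3\beta/4$ stays above $\eta$. Since $z\le n^{1/4}$ always, it ends with $z=\beta+o(1)$. Applying this block after block shows that (A18) holds for all $l$. Consequently $(\kappa_l,x_l)\to e_0$ and $\varepsilon_l=(1-\alpha_j)e^{-l/n}+o(1)$, uniformly in $l$.

*The case $\omega_j=1$: time of the jump.* Let $k_\eta$ be the first index with $z<\eta$. By (A18),

$$\tau_{k_\eta}\to\log(1-\alpha_j)-\tfrac23\log(\beta+\eta).$$

Up to that index, (A18) holds and $(\kappa_k,x_k)\to e_0$ uniformly.

Choose a small $x_0>0$ such that $e_0$ is the only equilibrium in $\mathcal C$ with $|x|\le x_0$. Require also that the two $O(|x|)$ terms in (A12) are at most $\min(1,|\gamma|/4)$ in absolute value for $|x|\le x_0$. Let $k_0$ be the first index with $|x|>x_0$.

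Since $z\asymp n^{-1/2}|x|^{-3}$, equation (A12) and the arithmetic-geometric mean inequality give, for $k<k_0$,

$$\Delta\log z\le-\frac{2c}{nz}+Cn^{-1/4}x^2\sqrt g\le-\frac c{nz}+C'g.$$

The constants here do not depend on $\eta$. Summing shows that $z_k\le C\eta$ for $k_\eta\le k\le k_0$. Since $1/(nz)=O(n^{-1/2})$ and $g=O(1)$, exponentiating gives

$$\Delta z\le-\frac c{2n}+C\eta g$$

on this range. Summing again and using $z>0$, we find $k_0-k_\eta\le C\eta n$. As $\eta$ is arbitrary,

$$\tau_{k_0}\to\log\{(1-\alpha_j)/B\}=T_j.\tag{A19}$$

*The case $\omega_j=1$: size of the jump.* Interpolate $(\kappa_k,x_k)$ linearly in the time variable $s=(k-k_0)/\sqrt n$. By (A11) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which these paths converge locally uniformly to a solution of (5). The solution is defined on all of $\mathbb R$, because $k_0/\sqrt n\to\infty$.

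This solution lies in $\mathcal C$, with $|x(0)|=x_0$ and $|x(s)|\le x_0$ for $s\le0$. By Lemma A.1(a) and the choice of $x_0$, it tends to $e_0$ as $s\to-\infty$. It is therefore a translate of $\Gamma$, and it tends to $(\kappa^*,x^*)$ as $s\to\infty$.

Thus the iterates enter any given neighbourhood of $(\kappa^*,x^*)$ within $O(\sqrt n)$ steps after $k_0$. On a small closed annulus around this strict local maximum, $F$ is bounded above by a number smaller than $F(\kappa^*,x^*)$. Once the iterates are close enough to the maximum, (A15) and the step length $O(n^{-1/2})$ prevent them from ever crossing the annulus. Hence

$$(\kappa_k,x_k)\to(\kappa^*,x^*)\quad\text{whenever }(k-k_0)/\sqrt n\to\infty.\tag{A20}$$

In particular, $|x_k|$ is bounded away from zero for $k\ge k_0$, so $\varepsilon_k=O(n^{-1/2})$ and $z_k\to0$ there. Together with (A18) and the bound $z_k\le C\eta$ on $[k_\eta,k_0]$, this gives $\varepsilon_k=(1-\alpha_j)e^{-k/n}+o(1)$ uniformly in $k$.

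*Conclusion.* Almost surely, no finite $T_j$ equals $\tau$. Let $\omega_j=1$. If $\tau<T_j$, then $K_n<k_\eta$ eventually, for small enough $\eta$. If $\tau>T_j$, then (A20) applies at $k=K_n$, by (A19). Together with (A18) and the case $\omega_j=-1$, this proves Theorem 2.2.

In every case, (A16) now gives

$$M(\theta_j^{(K_n)})\to G_1^2+(G_4^+)^2+2\log\{1-(1-\alpha_j)e^{-t}\}+\Lambda\,\mathbf 1(T_j<\tau).$$

The last two terms are both largest at $\alpha_j=\alpha_*$, which gives (7).

If $K_n=\infty$, replace it, for the fixed outcome, by a finite index exceeding $n\log n$ at which the statistic is within $1/n$ of its limit. Finally, almost sure convergence on the representation space gives convergence in distribution for the original sample. ∎

*Proof of Corollary 2.3.* For (a) and (b), pass to subsequences that satisfy (6). If $t>0$, the limit in (7) exceeds the limit for $t=0$ by at least a positive constant. This proves (a).

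If $\tau>-\infty$, then $\Pr(T<\tau)>0$. Adding the nonnegative variable $\Lambda\mathbf 1(T<\tau)$ then changes the distribution. This proves (b).

The first claim in (c) is Theorem 2.1 with $t=\tau=\infty$. For the second, fix $\kappa>0$ and $x\in(0,1)$. Take $\theta$ with these coordinates and with $m=0$ and $\nu=G_1$. Then $\alpha\to1$, and (A6) gives $M(\theta)\to G_1^2+2F(\kappa,x)$. Optimizing over $\kappa$ and $x$ yields

$$\liminf_n\,\sup_\theta M(\theta)\ge\sup_{0<x<1}\frac{\{W(x)^+\}^2}{I(x)}-2a\log2.$$

The right side is infinite by Lemma A.1. ∎
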